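\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}\newcommand{\F}{\mathbb F}
\newcommand{\fr}[1]{\mathfrak{#1}}
\newcommand{\so}{\fr{so}}\newcommand{\su}{\fr{su}}\newcommand{\spp}{\fr{sp}}
\newcommand{\SO}{\mathrm{SO}}\newcommand{\SU}{\mathrm{SU}}
\DeclareMathOperator{\spn}{span}\DeclareMathOperator{\diag}{diag}

\title{A Converse to Algebraic Quantum Circuit Compression\\
for Connected Gate Groups}
\author{Claude}
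\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trotter circuits for free fermionic chains can be compressed to a depth that does not
depend on the simulation time. The compression uses only three rules: fusion,
commutation of distant gates, and turnover. We ask which gates obey these rules.
We consider connected families of unitary matrices of any finite size, with a turnover
that is valid in both directions. On every simple factor of the circuit group that cannot
be generated by three consecutive families, the gates turn out to be block Givens
transformations over the reals, the complex numbers, or the quaternions. This holds up
to phases and explicitly described modifications at the two ends, and the block size is
forced to be constant in between. All such Givens chains obey the rules. We assume no
translation invariance, no Pauli generators, and no bound on the number of gate
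parameters. The threshold is sharp: three families admit an octonionic solution and an
infinite series of further exceptions.
\end{abstract}

\section{Introduction}

A Trotter circuit for a spin chain becomes deeper with every time-step, and noise limits
the depth that a quantum computer can execute. Exact rewriting rules that shorten such
circuits are therefore valuable. They are particularly useful when they involve only a
few gates, since the unitary matrix of the whole circuit is then never needed.

Camps et al.~\cite{Camps} and K\"okc\"u et al.~\cite{Kokcu} found that three rules
suffice. Two gates in the same position must fuse into one, distant gates must commute,
and three gates in a V-shaped pattern must turn over into a $\Lambda$-shaped pattern and
back. Every circuit with $n$ gate positions then collapses to $n(n+1)/2$ gates. They
verified the rules for Kitaev chains, XY models, and the transverse-field Ising (TFIM)
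and XY (TFXY) models.

These models are all free fermionic, but the rules do not mention fermions or even
qubits. One might hope that larger sites, or gates with more parameters, allow new kinds
of turnover. Indeed, a single turnover relation has many solutions, including ones in
exceptional Lie groups.

In this paper we show that this freedom disappears when four connected gate families are
linked by turnovers. On each simple factor of the circuit group that needs at least four
consecutive families, the rules alone produce a single-particle space over $\R$, $\C$, or
$\HH$ and divide it into sites. All interior sites have the same number $m$ of modes, and
each interior gate family contains every unit determinant rotation of two adjacent sites.
On such a factor the turnover is thus the block version of the Givens turnover in
core-chasing algorithms~\cite{Aurentz}. Every other simple factor involves at most five
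consecutive gate positions. We do not classify these short factors, nor the ways in which
one gate can correlate its actions on different factors.

Section~\ref{sec:problem} states the problem and the main results and discusses earlier
work. Section~\ref{sec:props} collects consequences of the turnover and the facts on
compact groups that we use. Section~\ref{sec:givens} verifies the rules for Givens
chains. The converse takes two steps: Section~\ref{sec:space} constructs the
single-particle space and Section~\ref{sec:blocks} determines the gates.
Section~\ref{sec:ex} gives the exceptions with three families, and
Section~\ref{sec:concl} contains our conclusions.

\section{Problem statement and main results}
\label{sec:problem}

We first express the compression rules in terms of groups and then describe their
standard solutions.

\subsection{Chains of gate groups}

A connected set of unitary matrices that is closed under fusion is a semigroup. Its
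closure is a compact semigroup of invertible matrices and hence a group. Commutation and
turnover pass to the closures by compactness. This leads to the following definition.

\begin{definition}[Chain]
A \emph{chain} of length $n$ is a sequence of closed connected subgroups
$B_1,\dots,B_n$ of a compact Lie group, called \emph{blocks}, such that $B_i$ and $B_j$
commute elementwise for $|i-j|\ge2$ and
\begin{equation}\label{eq:turnover}
B_iB_{i+1}B_i=B_{i+1}B_iB_{i+1},\qquad 1\le i<n.
\end{equation}
Let $K_{a,b}$ be the group generated by $B_a,\dots,B_b$, which is trivial if $a>b$. We
abbreviate
\[
K=K_{1,n},\qquad L=K_{2,n},\qquad R=K_{1,n-1}.
\]
The chain is \emph{reduced} if $L\ne K$ and $R\ne K$.
\end{definition}

The groups $K_{a,b}$ are compact and connected by Lemma~\ref{lem:cascade}. Gothic letters
denote Lie algebras. Reversing the order of the blocks gives another chain, so each
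statement about chains has a \emph{mirror image}.

\subsection{Givens chains}

Let $W$ be an inner product space over $\F\in\{\R,\C,\HH\}$. For a subspace $V$, we write
$S(V)$ for $\SO(V)$, $\SU(V)$, or $\mathrm{Sp}(V)$, extended by the identity on
$V^\perp$, and $\fr s(V)$ for its Lie algebra. A \emph{phase} is multiplication by a
central element of $\F$ of modulus one. A \emph{$k$-frame} is an orthonormal $k$-tuple.
Dimensions of subspaces are taken over $\F$.

\begin{definition}[Givens chain]\label{def:givens}
Let $n\ge3$ and let $W=W_0\oplus\dots\oplus W_n$ be an orthogonal sum whose dimensions
$w_j=\dim W_j$ satisfy
\[
w_1=\dots=w_{n-1}=m,\qquad 1\le w_0,w_n\le m.
\]
Put $V_i=W_{i-1}\oplus W_i$. Closed connected subgroups $B_1,\dots,B_n$ of $S(W)$ form a
\emph{Givens chain of type $(\F,m)$} if the following hold.
\begin{enumerate}
\item[(G1)] $B_i$ preserves $V_i$ and each $W_j$ with $j\ne i-1,i$. It acts by phases on
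$W_0\oplus\dots\oplus W_{i-2}$ if $i\ge3$, and by phases on
$W_{i+1}\oplus\dots\oplus W_n$ if $i\le n-2$.
\item[(G2)] $S(V_i)\subseteq B_i$ for $2\le i\le n-1$.
\item[(G3)] $B_1\cap S(V_1)$ is transitive on the $w_0$-frames of $V_1$, and
$B_n\cap S(V_n)$ is transitive on the $w_n$-frames of $V_n$.
\end{enumerate}
\end{definition}

The basic example is $B_i=S(V_i)$, whose elements are block Givens matrices
$\diag(I,Q,I)$. Kitaev chains and TFIM circuits have type $(\R,1)$, the XY model consists
of two commuting copies of this type, and TFXY gates have type $(\R,2)$. Every type has a
free fermionic realization, because $\fr s(W)$ lies in the orthogonal Lie algebra of the
underlying real space, which acts by quadratic expressions in Majorana operators. The
possible groups in (G3) are listed in Theorem~\ref{thm:oni}.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $n\ge4$.
\begin{enumerate}
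\item[(i)] Every Givens chain of length $n$ is a reduced chain that generates $S(W)$.
\item[(ii)] For every reduced chain of length $n$ whose Lie algebra $\fr k$ is simple,
there is an isomorphism $\fr k\to\fr s(W)$ that takes $\fr b_1,\dots,\fr b_n$ to the Lie
algebras of a Givens chain.
\end{enumerate}
\end{theorem}

Part (ii) fails for $n=3$, even for groups of arbitrarily large dimension
(Section~\ref{sec:ex}). A general chain is treated one factor at a time.

\begin{corollary}\label{cor:general}
Let $B_1,\dots,B_n$ be any chain and let $\fr f$ be a simple ideal of $\fr k$. Then one
of the following holds.
\begin{enumerate}
\item[(i)] The projections of at most three consecutive $\fr b_i$ generate $\fr f$, and
all blocks outside an interval of length five commute with $\fr f$.
\item[(ii)] $\fr f\cong\fr s(W)$, an interval of at least four blocks projects to a
Givens chain, and every element of $\fr b_1+\dots+\fr b_n$ projects to a block
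tridiagonal matrix on $W$.
\end{enumerate}
\end{corollary}

To interpret this, let $H(t)=\sum_iH_i(t)$ with $\mathrm iH_i(t)\in\fr b_i$. The
decomposition of $\fr k$ into its center and simple ideals splits $H$ into parts that
commute with each other at all times. The central part commutes with every gate. Each
remaining part either depends on at most five consecutive terms $H_i$, or is the image of
a block tridiagonal single-particle Hamiltonian under a fixed representation of
$\fr s(W)$. The rules cannot determine that representation, since a homomorphic image of
a chain is again a chain.

\subsection{Related work}

Blocks were axiomatized in \cite{Kokcu}. We take the turnover in both directions, as in
\cite{Camps}. Similar identities for Heisenberg models with restricted couplings appear
in \cite{Gulania}, and \cite{Kokcu2} extends compression to further free fermionic
circuits. Ogunkoya et al.~\cite{Ogunkoya} asked whether turnovers extend to qudits. They
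found exact relations for commuting qutrit gates and approximate ones for the spin-1 XY
model. These papers study particular gate sets, whereas Theorem~\ref{thm:main} gives a
necessary and sufficient condition.

Dynamical Lie algebras have been classified for translation-invariant chains of two-site
Pauli strings~\cite{Wiersema} and for general Pauli generators~\cite{Aguilar}. Both
classifications rely on the Pauli structure. Counting parameters does not settle our
problem either, because the blocks can have arbitrarily large dimension for fixed $n$.

Factorizations $G=ABA=BAB$ of finite groups are studied in \cite{AP,ABP}. For compact
groups, the closest recognition results that we know are K\"ohl's Phan-type
theorem~\cite{Kohl} and the classification of homogeneous compact geometries by Kramer
and Lytchak~\cite{KL}. The first assumes blocks of rank one in standard position. In type
$A_n$, the second assumes that adjacent pairs define projective planes. Neither
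assumption follows from \eqref{eq:turnover}, and both fail for Givens chains with large
$m$.

Our starting point is that the turnover forces many conjugates of $L$ to intersect in
positive dimension. That this is rare outside subspace stabilizers is the theme of the
work of Burness, Guralnick, and Saxl on base sizes~\cite{BGS}. We exploit it with the
trace argument of Andreev, Vinberg, and Elashvili~\cite{AVE}.

\section{Elementary properties and results}
\label{sec:props}

\subsection{Cascades}

The first lemma is the cascade argument of \cite{Camps,Kokcu}, written for groups.

\begin{lemma}\label{lem:cascade}
For $a\le b$, the group $K_{a,b}$ is compact and connected, and
\begin{align}
K_{a,b}&=B_b\cdots B_aK_{a+1,b}=B_a\cdots B_bK_{a,b-1},\label{eq:cascade}\\
K_{a,b}&=K_{a+1,b}B_aK_{a+1,b}=K_{a,b-1}B_bK_{a,b-1},\label{eq:double}\\
K_{a,b}&=B_aK_{a+1,b}K_{a,b-1}=B_bK_{a,b-1}K_{a+1,b}.\label{eq:triple}
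\end{align}
Moreover,
\begin{equation}\label{eq:dim}
\dim K/L\le n\dim B_1,\qquad \dim K/R\le n\dim B_n.
\end{equation}
\end{lemma}

\begin{proof}
Let $C=B_b\cdots B_a$. Then $B_bC=C$, and one turnover gives $B_iC=CB_{i+1}$ for
$a\le i<b$. Thus $CK_{a+1,b}$ contains the identity and is stable under left
multiplication by $K_{a,b}$. This and its mirror image prove \eqref{eq:cascade}, from
which \eqref{eq:double} and \eqref{eq:triple} follow. By induction $K_{a,b}$ is a finite
product of blocks, so it is compact and connected.

Both $K_{2,b}$ and $K_{1,b-1}$ contain $K_{2,b-1}$. Hence \eqref{eq:triple} gives
\[
\dim K_{1,b}-\dim K_{2,b}\le\dim B_1+\dim K_{1,b-1}-\dim K_{2,b-1}.
\]
Summing over $b$ proves the first inequality in \eqref{eq:dim}. The second is its mirror
image.
\end{proof}

\subsection{Common stabilizers}

Let $M$ be a closed connected subgroup of a compact connected group $G$, and put
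$\fr p=\fr g/\fr m$. For $k\ge2$, let $\fr q_k(\fr g,\fr m)$ be the stabilizer in $\fr m$
of a generic $(k-1)$-tuple of vectors in $\fr p$. It is well defined up to conjugacy by
the principal orbit theorem~\cite{Bredon}. The exponential map at the base point is
$M$-equivariant, so $\fr q_k$ is also the stabilizer in $\fr m$ of a generic
$(k-1)$-tuple of points of $G/M$.

\begin{lemma}\label{lem:points}
Let $K$ act transitively on a set, and let $o$ be a point fixed by $L$. For any points
$x_1,\dots,x_j$ with $j\le n$, there is $l\in L$ such that
$lx_i\in B_i\cdots B_1o$ for all $i$. The group $K_{j+2,n}$ then fixes
$o,lx_1,\dots,lx_j$.

In particular, if $L\subseteq M\subseteq K$ with $M$ closed and connected, then
$\fr k_{k+1,n}$ is conjugate to a subalgebra of $\fr q_k(\fr k,\fr m)$.
\end{lemma}

\begin{proof}
The group $K_{j+2,n}$ fixes $o$ and commutes with $B_1,\dots,B_j$, so it fixes every
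point of $B_j\cdots B_1o$. Suppose that $x_1,\dots,x_{j-1}$ are already in position. By
\eqref{eq:cascade}, $x_j\in B_n\cdots B_1o$. An element of $K_{j+1,n}$ therefore moves
$x_j$ into $B_j\cdots B_1o$, and it fixes the earlier points. For the last assertion,
take $k-1$ generic points of $K/M$.
\end{proof}

For compact simple Lie algebras $\fr h\subseteq\fr g$, let $\alpha(\fr h,\fr g)$ be the
ratio of the Killing form of $\fr h$ to the restriction of the Killing form of $\fr g$.
In terms of the dual Coxeter numbers and the Dynkin index $\iota\in\{1,2,\dots\}$ of the
embedding~\cite{Dynkin},
\begin{equation}\label{eq:alpha}
\alpha(\fr h,\fr g)=\frac{h^\vee(\fr h)}{\iota\,h^\vee(\fr g)}.
\end{equation}
Here $h^\vee=k,\ k+1,\ k-2$ for $\su_k$, $\spp_k$, $\so_k$ (the last for $k\ge5$), and
$h^\vee=4,9,12,18,30$ for $\fr g_2,\fr f_4,\fr e_6,\fr e_7,\fr e_8$.

\begin{lemma}\label{lem:index}
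If $\fr g$ is simple and $\fr q_k(\fr g,\fr m)\ne0$, then $\fr m$ has a simple ideal
$\fr h$ with $\alpha(\fr h,\fr g)\ge1-1/k$.
\end{lemma}

\begin{proof}
Take $0\ne X\in\fr q_k$, and write $|X|^2_E=-\operatorname{tr}_E X^2$ for a module $E$. A
principal stabilizer acts trivially on the normal space to its orbit. As a
$\fr q_k$-module, $\fr p^{\oplus(k-1)}$ is therefore $\fr m/\fr q_k$ plus a trivial
module. It follows that
\[
(k-1)\bigl(|X|^2_{\fr g}-|X|^2_{\fr m}\bigr)\le|X|^2_{\fr m},
\qquad\text{that is,}\qquad |X|^2_{\fr m}\ge(1-1/k)|X|^2_{\fr g}.
\]
The center and the simple ideals of $\fr m$ are orthogonal for both forms. The ratio of
the forms is $0$ on the center and $\alpha(\fr h,\fr g)$ on a simple ideal $\fr h$, which
proves the claim.
\end{proof}

\subsection{Transitive groups}

We use the classification of groups that are transitive on Grassmannians. It is contained
in Onishchik's classification of factorizations of compact Lie groups.

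\begin{theorem}[\cite{Oni62,Oni94}]\label{thm:oni}
Let $G\subseteq S(V)$ be closed, connected, and transitive on the $k$-dimensional
subspaces of $V$, where $1\le k\le\frac12\dim V$. Then $G=S(V)$, or $k=1$ and $G$ is
transitive on the unit sphere, or $G=\mathsf G_2\subset\SO(7)$ with $k=2$, or
$G=\mathrm{Spin}(7)\subset\SO(8)$ with $k=2,3$. In all cases $G$ is transitive on
$k$-frames, and $G=S(V)$ if $\dim V=2k$.
\end{theorem}

For a transitive connected subgroup of a complex unitary group, we apply the theorem to
its commutator subgroup. This has the same orbits on subspaces, because the group is
irreducible and so its center consists of phases.

We call a subspace $A$ \emph{round} for a group $G$ if the elements of $G$ that fix
$A^\perp$ pointwise act transitively on the unit sphere of $A$. The next lemma will force
the block size to be constant.

\begin{lemma}\label{lem:round}
Let $G$ be a compact connected group of linear isometries, and let $A$ be a round
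subspace of real dimension at least two. Suppose that $A\cap gA\ne0$ for all $g\in G$.
Then $A'=\spn GA$ is round, and $A'=A+gA$ for some $g\in G$.
\end{lemma}

\begin{proof}
We work over $\R$. Let $N\subseteq G$ be the pointwise stabilizer of $A'^\perp$, and let
$P_g$ be the projection onto $gA$. Fix a unit vector $v\in A'$ and let $u\in A'$ be
orthogonal to $v$ and to $\fr nv$. The set $\Omega=\{g:P_gv\ne0\}$ is open, and it is
dense by analyticity. Each $gA$ is round, so
\[
P_gu=\lambda(g)P_gv,\qquad g\in\Omega,
\]
for a continuous function $\lambda$.

Given $g,h\in\Omega$, choose $0\ne x\in gA\cap hA$. The orbit $Gx$ contains a sphere in
$gA$ and hence spans $A'$. By analyticity, there are $k\in G$ arbitrarily close to the
identity with $\langle kx,v\rangle\ne0$. For these,
\[
\lambda(kg)=\frac{\langle kx,u\rangle}{\langle kx,v\rangle}=\lambda(kh).
\]
Thus $\lambda$ is constant, and $u-\lambda v$ is orthogonal to every $gA$. This gives
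$u=\lambda v$ and hence $u=0$. The orbit $Nv$ is therefore open and closed in the unit
sphere, so $A'$ is round.

Now choose $g$ that maximizes the rank of $T(g)=(I-P_1)g|_A$. Take
$0\ne x=ga\in A\cap gA$, so that $a\in\ker T(g)$. For $Y\in\fr g$, the derivative of
$T(e^{tY}g)a$ at $t=0$ is $(I-P_1)Yx$. It lies in the range of $T(g)$, since otherwise
the rank would increase for small $t$. Hence $A+gA\supseteq\R x+\fr gx=A'$.
\end{proof}

\section{Turnover of Givens chains}
\label{sec:givens}

In this section we prove the easier half of the main theorem by block Givens elimination.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Distant blocks commute by (G1). By symmetry it suffices to prove \eqref{eq:turnover} for
$i\le n-2$. Put $V=V_i+V_{i+1}$ and $N=B_i\cap S(V_i)$, and let $e$ be an orthonormal
basis of $W_{i-1}$. The group $N$ is transitive on the $w_{i-1}$-frames of $V_i$. The
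stabilizer of $e$ in $S(V)$ is $S(V_{i+1})\subseteq B_{i+1}$. Both blocks normalize
$S(V)$, and they commute on $V^\perp$. Thus
\[
G=B_iS(V)B_{i+1}=B_{i+1}S(V)B_i
\]
is a group containing both blocks.

Let $h=sb$ with $s\in S(V)$ and $b\in B_{i+1}$. Since $w_i=w_{i+1}$, the space
$V_i\cap h^{-1}V_i$ contains a $w_{i-1}$-frame $f$. Choose $a,a'\in N$ with $a'e=f$ and
$ahf=be$. Then $b^{-1}aha'$ lies in $S(V)$ and fixes $e$. This proves
$G=B_iB_{i+1}B_i$.

Next let $h=sa$ with $s\in S(V)$ and $a\in B_i$. Since $w_{i-1}\le w_i$, some
$b\in S(V_{i+1})$ moves the frame $he$ into $V_i$. Choose $a'\in N$ with $a'bhe=ae$. Then
$a^{-1}a'bh$ lies in $S(V)$ and fixes $e$. This proves $G=B_{i+1}B_iB_{i+1}$.

The groups $S(V_i+V_{i+1})$ generate $S(W)$. The chain is reduced because $L$ preserves
$W_0$ and $R$ preserves $W_n$.
\end{proof}

\begin{remark}
Both directions of the turnover matter. For $B_i=S(V_i)$ and any increasing dimensions
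$w_0<\dots<w_n$, the second elimination above still gives
$B_iB_{i+1}B_i\subseteq B_{i+1}B_iB_{i+1}$.
\end{remark}

\section{The single-particle space}
\label{sec:space}

From here until the end of Section~\ref{ssec:interior}, the chain is reduced, $n\ge4$,
and $\fr k$ is simple. In particular $\fr b_1$ and $\fr b_n$ are nonzero. This section
proves the following result.

\begin{proposition}\label{prop:space}
There are an identification $\fr k=\fr s(W)$ and nonzero orthogonal subspaces
$U,U'\subset W$, each of dimension at most $\frac12\dim W$, such that $L$ preserves $U$
and contains $S(U^\perp)$, while $R$ preserves $U'$ and contains $S(U'^\perp)$.
\end{proposition}

Whenever we identify $\fr k$ with $\fr s(W)$, we replace each group by the connected
subgroup of $S(W)$ with the same Lie algebra. Distant blocks still commute, and the
product identities hold modulo the center of $S(W)$. This is harmless, because we apply
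them only to subspaces or up to a phase.

\subsection{The action of the last block}

Suppose that $\fr k=\fr s(W)$ and that $L$ preserves a subspace $U$ of dimension $d$,
where $1\le d\le\frac12\dim W$. We write
\begin{equation}\label{eq:A}
A_j=\spn K_{1,j}U .
\end{equation}

\begin{lemma}\label{lem:phase}
The block $B_n$ acts by phases on $A_{n-2}$, unless $(\F,d,n)=(\HH,1,4)$. In that case
its image in $\mathrm{Sp}(U)$ has dimension at most one.
\end{lemma}

\begin{proof}
Identify $U$ with an orthogonal copy of itself in $W$, and consider the graphs of the
identity and of a $d\times d$ matrix $M$. An isometry that preserves $U$ and both graphs
acts on $U$ by a matrix commuting with $M$ and $M^*$.

Let $M$ have Hermitian part $\diag(1,\dots,d)$ and a tridiagonal skew-Hermitian part with
ones on the superdiagonal. For $\F=\HH$, let the diagonal of the latter begin with
$\mathbf i,\mathbf j$, or just $\mathbf i$ if $d=1$. An isometry commuting with both
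parts is diagonal with equal entries. It is a phase unless $(\F,d)=(\HH,1)$, in which
case it lies in a circle. In this last case, preserving also the graph of $\mathbf j$
forces a phase.

By Lemma~\ref{lem:points}, an $L$-conjugate of $B_n$ preserves $U$ and any $n-2$
prescribed subspaces of dimension $d$. This proves the claims on $U$. They extend to
$A_{n-2}$ because $B_n$ commutes with $K_{1,n-2}$.
\end{proof}

\subsection{Large subalgebras}

By Lemmas~\ref{lem:points} and~\ref{lem:index}, $\fr l$ has a simple ideal $\fr h$ with
$\alpha(\fr h,\fr k)\ge2/3$, and so does $\fr r$. We call a pair
$(\fr s(W),\fr s(U^\perp))$ with $1\le\dim U\le\frac12\dim W$ \emph{standard}.

\begin{table}[t]
\centering
\begin{tabular}{rllllll}
\toprule
&$\fr k$&$\fr h$&$\fr m$&$\fr k/\fr m$&$\fr q_2$&$\fr q_3$\\
\midrule
1&$\fr e_7$&$\fr e_6$&$\fr h\oplus\fr u_1$&$\C^{27}$&$\so_8$&$0$\\
2&$\fr e_6$&$\so_{10}$&$\fr h\oplus\fr u_1$&$\C^{16}$&$\fr u_4$&$0$\\
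3&$\fr f_4$&$\so_8$&$\fr h$&$E$&$\su_3$&$0$\\
4&$\fr g_2$&$\su_3$&$\fr h$&$\C^3$&$\su_2$&$0$\\
5&$\so_8$&$\fr g_2$&$\fr h$&$\R^7\oplus\R^7$&$\su_2$&$0$\\
6&$\so_9$&$\fr{spin}_7$&$\fr h$&$\R^7\oplus\R^8$&$\su_3$&$0$\\
7&$\fr e_6$&$\fr f_4$&$\fr h$&$\R^{26}$&$\so_8$&$\su_3$\\
8&$\fr f_4$&$\so_9$&$\fr h$&$\R^{16}$&$\so_7$&$\su_3$\\
9&$\so_7$&$\fr g_2$&$\fr h$&$\R^7$&$\su_3$&$\su_2$\\
10&$\su_6$&$\spp_3$&$\fr h$&$\R^{14}$&$\spp_1^{\oplus3}$&$\fr u_1$\\
\midrule
11&$\su_4$&$\su_3$&$\fr u_3$&$\C^3$&$\fr u_2$&$\fr u_1$\\
12&$\so_8$&$\so_6$&$\fr h\oplus\so_2$&$\R^6\otimes\R^2$&$\so_4$&$\fr u_1$\\
13&$\spp_2$&$\spp_1$&$\so_4$&$\R^4$&$\so_3$&$\fr u_1$\\
\bottomrule
\end{tabular}
\caption{The nonstandard pairs and three small standard pairs. Here $\fr m$ is the
normalizer of $\fr h$, $\fr q_k=\fr q_k(\fr k,\fr m)$, and $E$ is the sum of the three
$8$-dimensional modules of $\so_8$. In every row $\fr q_4=0$.}
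\label{tab:pairs}
\end{table}

\begin{lemma}\label{lem:list}
Every pair of compact simple Lie algebras $\fr h\subsetneq\fr k$ with
$\alpha(\fr h,\fr k)\ge2/3$ is isomorphic to a standard pair or to one in rows 1--10 of
Table~\ref{tab:pairs}.
\end{lemma}

\begin{proof}
We use Dynkin's tables of indices and subalgebras~\cite{Dynkin}. We have
$h^\vee(\fr h)\le h^\vee(\fr k)$, by comparing the smallest modules if $\fr k$ is
classical and the ranks if it is exceptional. Thus \eqref{eq:alpha} gives $\iota=1$ and
$3h^\vee(\fr h)\ge2h^\vee(\fr k)$.

In $\su_D$, the simple subalgebras of index one are the naturally embedded $\su_k$ and
$\spp_k$. The inequality gives $D-k\le D/3$ for the former, and
$(D,k)=(4,2)$ or $(6,3)$ for the latter with $k\ge2$. In $\spp_D$ they are the $\spp_k$,
and we get $D-k\le(D+1)/3\le D/2$.

In $\so_D$ with $D\ge7$, they are $\so_k$ on $\R^k$ for $k\ge5$, $\su_k$ on $\C^k$,
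$\spp_k$ on $\HH^k$, $\fr g_2$ on $\R^7$, and $\fr{spin}_7$ on $\R^8$. The inequality
leaves $\so_k$ with $D-k\le(D-2)/3$, $\su_4$ with $D=8$, $\fr g_2$ with $D=7,8$, and
$\fr{spin}_7$ with $D=8,9$.

The pairs $(\su_4,\spp_2)$, $(\so_8,\su_4)$, and $(\so_8,\fr{spin}_7)$ are isomorphic to
the standard pairs $(\so_6,\so_5)$, $(\so_8,\so_6)$, and $(\so_8,\so_7)$. Finally, for
$\fr k=\fr g_2,\fr f_4,\fr e_6,\fr e_7,\fr e_8$ we need
$h^\vee(\fr h)\ge3,6,8,12,20$, respectively. This leaves rows 1--4, 7, and 8.
\end{proof}

The stabilizers in Table~\ref{tab:pairs} are classical; see \cite{Hsiang} and compare
\cite[Theorems 4, 5, and 7]{BGS}. Each $\fr q_{k+1}$ is the stabilizer in $\fr q_k$ of
one more generic vector. Up to trivial summands, $\fr q_2$ acts on $E\oplus E$ in row 1,
on two copies each of $\R^6$ and $\C^4$ in row 2, on $E$ in row 7, and on
$\R^7\oplus\R^8$ in row 8. In row 10 it acts on the off-diagonal entries of a
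quaternionic Hermitian $3\times3$ matrix $x$, and $\fr q_3$ is the centralizer of
$x_{12}x_{23}x_{31}$. The remaining entries follow from the usual transitive actions on
spheres.

\begin{lemma}\label{lem:exclude}
The ideal $\fr h$ of $\fr l$ does not belong to rows 1--12. In row 13, both $\fr l$ and
$\fr r$ are stabilizers of lines in the module $\R^5$ of $\fr k\cong\so_5$.
\end{lemma}

\begin{proof}
We have $\fr l\subseteq\fr m$. By Lemma~\ref{lem:points}, $\fr b_n$ is conjugate into
$\fr q_{n-1}$. This excludes rows 1--6 and forces $n=4$ in the others.

In rows 10--13 we get $\dim B_4=1$, so $\dim K/R\le4$ by \eqref{eq:dim}. The group $K$
acts on $K/R$ by isometries with finite kernel, and the isometry group of a connected
$c$-dimensional manifold has dimension at most $c(c+1)/2$. This leaves only row 13, with
$\dim\fr r=6$. The mirror argument gives $\dim\fr l=6$. Each of the two algebras lies in
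a conjugate of $\so_4$ and so equals it.

In rows 7--9 we have $\fr l=\fr h$. Apply Lemmas~\ref{lem:points}
and~\ref{lem:index} to the chain $B_2,B_3,B_4$. They give a simple ideal $\fr h'$ of
$\fr k_{3,4}$ with $\alpha(\fr h',\fr l)\ge1/2$. Up to conjugacy,
$\fr k_{3,4}\subseteq\fr q_2(\fr k,\fr l)$. Since $\fr b_1$ commutes with $\fr h'$,
\eqref{eq:dim} shows that the centralizer of $\fr h'$ in $\fr k$ has dimension at least
$7$, $4$, and $2$ in the three rows.

In row 7, $\fr h'$ is $\so_7$ or $\so_8$. The decomposition
$\fr e_6=\so_8\oplus E\oplus E\oplus\R^2$ shows that its centralizer has dimension at
most $4$. In row 8, $\fr h'\subseteq\so_7\subset\so_8$ is $\so_7$, $\so_6$, or
$\fr g_2$. Its centralizer in $\fr f_4=\so_8\oplus E$ has dimension at most $3$. Both
cases are impossible.

In row 9, $\fr h'$ is $\su_3$ or a long root subalgebra $\su_2$ of $\fr g_2$. The
centralizer of $\su_3$ in $\so_7$ has dimension $1$. In the other case $\fr k_{3,4}$ lies
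in the normalizer $\so_4$ of $\fr h'$ in $\fr g_2$, so $\fr b_4$ is conjugate into
$\fr q_2(\fr g_2,\so_4)$. This algebra is zero: the symmetric space
$\mathsf G_2/\SO(4)$ has dimension $8$ and rank $2$, so generic isotropy orbits have
dimension $6$.
\end{proof}

\subsection{Matching the two ends}

\begin{proof}[Proof of Proposition~\ref{prop:space}]
By Lemmas~\ref{lem:list} and~\ref{lem:exclude}, $\fr l$ has an ideal $\fr s(U^\perp)$
with $1\le\dim U\le\frac12\dim W$. Here $W$ is $\R^D$ with $D\ge5$, $\C^D$ with $D\ne4$,
or $\HH^D$ with $D\ge3$. The group $L$ preserves the fixed space $U$ of this ideal. The
same holds for $\fr r$, with a subspace $U'$ of a module $W'$. We can take $W'=W$, except
possibly when $\fr k=\so_8$.

Suppose that $W$ and $W'$ are inequivalent $8$-dimensional modules of $\so_8$. Since
row 12 is excluded, $U$ and $U'$ are lines and $\fr l\cong\so_7$. Put
$C=\spn K_{3,n}U'\subseteq W'$. By the mirror images of Lemmas~\ref{lem:points}
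and~\ref{lem:phase}, $\dim C\ge3$ and $\fr b_1$ annihilates $C$. Hence $\dim C\le6$.
Applying Lemmas~\ref{lem:points} and~\ref{lem:index} to $B_2,\dots,B_n$, we find a simple
subalgebra
\[
\fr h'\subseteq\fr k_{3,n}\subseteq\so(C)\oplus\so(C^\perp),
\qquad h^\vee(\fr h')\ge\frac{5(n-3)}{n-2}>2 .
\]
If $\dim C\le5$, then $\fr h'$ is a summand $\so_5$. If $\dim C=6$, then $\dim B_1=1$,
so $n\ge7$ by \eqref{eq:dim}, and $\fr h'=\so(C)$. In either case $\fr l$ contains the
$\so_5$ of a five-dimensional subspace of $W'$. This algebra acts on the half-spin module
$W$ as $\spp_2$ on $\HH^2$ and cannot fix $U$. We may therefore assume $W'=W$.

Suppose now that $U\not\perp U'$. By \eqref{eq:triple}, $K=B_1LR$. Every subspace of the
same dimension as $U'$ thus has the form $blU'$ with $b\in B_1$ and $l\in L$. It is not
orthogonal to $blU=bU\subseteq A_1$. Consequently
\[
\dim A_1^\perp<\dim U',\qquad\text{and so}\qquad A_1\cap U'\ne0 .
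\]
Some element of $K=RB_nR$ maps $U'$ into $U'^\perp$, and hence so does some element of
$B_n$. Such an element cannot be a phase on $A_1$. This contradicts
Lemma~\ref{lem:phase} unless $\F=\HH$, $n=4$, and $\dim U=1$.

In that case $\dim U'=1$ by the mirror argument, and so $A_1=W$. Since $B_4$ commutes
with $B_1$, it acts faithfully on $U$. Lemma~\ref{lem:phase} gives $\dim B_4=1$. As
before, \eqref{eq:dim} then gives $\dim K\le10$, which is impossible for $D\ge3$.
\end{proof}

\section{The block structure}
\label{sec:blocks}

We now divide $W$ into sites and verify the conditions of
Definition~\ref{def:givens}.

\subsection{Sites and end blocks}

Call an orthogonal decomposition $W=W_0\oplus\dots\oplus W_n$ \emph{adapted} if
$W_0=U$, $W_n=U'$, and each $B_i$ preserves $V_i=W_{i-1}\oplus W_i$ and all other
summands. Every $w_j=\dim W_j$ is then positive. Otherwise
$W_0\oplus\dots\oplus W_j$ would be a proper $K$-invariant subspace.

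The spaces \eqref{eq:A} satisfy $A_0=U$, $A_{n-1}=U'^\perp$, and $A_n=W$. The block $B_i$
preserves $A_j$ for $i\le j$ by definition, and for $i\ge j+2$ by commutation. Hence the
spaces $A_j\ominus A_{j-1}$, with $A_{-1}=0$, form an adapted decomposition. In the
mirror image, the spaces
\[
C_j=\spn K_{j+1,n}U'
\]
give a second adapted decomposition, with summands $C_j\ominus C_{j+1}$ and $C_{n+1}=0$.
We have $C_j\subseteq A_{j-1}^\perp$, because the latter space contains $U'$ and is
$K_{j+1,n}$-invariant.

\begin{lemma}\label{lem:ends}
Every adapted decomposition satisfies $w_0\le w_1=w_{n-1}\ge w_n$. The block $B_1$ is
transitive on the $w_0$-dimensional subspaces of $V_1$, and $B_n$ is transitive on the
$w_n$-dimensional subspaces of $V_n$.
\end{lemma}

\begin{proof}
Some element of $K=LB_1L$ maps $U$ into $U^\perp$. Hence so does some element of $B_1$,
and $w_0\le w_1$.

By \eqref{eq:triple}, $R=B_1K_{2,n-1}K_{1,n-2}$. The last factor preserves $W_{n-1}$ and
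the middle one preserves $W_0^\perp$. Since $R\supseteq S(U'^\perp)$, every
$w_{n-1}$-dimensional subspace of $U'^\perp$ is orthogonal to $bW_0$ for some
$b\in B_1$. Thus every subspace of $V_1$ of dimension at most $w_{n-1}$ lies in some
$bW_1$. This forces $w_{n-1}\le w_1$, and the mirror image gives equality. Every
$w_1$-dimensional subspace of $V_1$ then equals some $bW_1$, which proves transitivity.
The remaining claims are mirror images.
\end{proof}

From now on we take $W_j=A_j\ominus A_{j-1}$.

\begin{lemma}\label{lem:constant}
We have $w_1=\dots=w_{n-1}=m$ for some $m$, and (G1) and (G3) hold.
\end{lemma}

\begin{proof}
For $i\ge3$, the block $B_i$ preserves $W_0$ and commutes with $B_1$. By
Lemma~\ref{lem:ends} it preserves every $w_0$-dimensional subspace of $V_1$, and hence
every line. It therefore acts by phases on $V_1$ and, by commutation, on $A_{i-2}$. In
the mirror image, $B_i$ acts by phases on $C_{i+1}$ for $i\le n-2$.

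Let $w_j'$ be the dimensions in the second decomposition. The inclusions
$C_2\subseteq A_1^\perp$ and $C_{n-1}\subseteq A_{n-2}^\perp$, together with
Lemma~\ref{lem:ends}, give
\[
w_1\le w_1'=w_{n-1}'\le w_{n-1}=w_1 .
\]
Thus $C_2=A_1^\perp$, and $B_1$ acts by phases on $V_1^\perp$. For $\F=\R,\HH$ these
phases are trivial by connectedness. For $\F=\C$ they are trivial on the commutator
subgroup. Theorem~\ref{thm:oni} now gives (G3) for $B_1$, and symmetry gives it for
$B_n$. In particular $A_1$ is round for $B_1$.

Suppose that $A_j$ is round for $K_{1,j}$, where $1\le j\le n-2$. By \eqref{eq:double},
each $g\in K_{1,j+1}$ has the form $kbk'$ with $k,k'\in K_{1,j}$ and $b\in B_{j+1}$.
Since $b$ preserves $A_{j-1}$,
\[
A_j\cap gA_j\supseteq kA_{j-1}\ne0,\qquad
\dim(A_j+gA_j)\le\dim A_j+w_j .
\]
By Lemma~\ref{lem:round}, $A_{j+1}$ is round for $K_{1,j+1}$ and $w_{j+1}\le w_j$. We
obtain $w_1\ge\dots\ge w_{n-1}=w_1$. The same holds for the $w_j'$, so
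$C_j=A_{j-1}^\perp$ for all $j$. This proves (G1).
\end{proof}

\subsection{Interior blocks}
\label{ssec:interior}

It remains to prove (G2). Example~\ref{ex:unitary} shows that it can fail for $n=3$ even
when (G1) and (G3) hold.

\begin{lemma}\label{lem:interior}
For $2\le i\le n-1$, the block $B_i$ is transitive on the $m$-dimensional subspaces of
$V_i$.
\end{lemma}

\begin{proof}
We first find elements $\sigma_i\in B_i$ that exchange $W_{i-1}$ and $W_i$. Since
$L\supseteq S(U^\perp)$, \eqref{eq:cascade} gives
$W_{n-1}=\sigma_n\cdots\sigma_2W_1$ with $\sigma_i\in B_i$. Descending induction shows
that $\sigma_i\cdots\sigma_2W_1\subseteq A_i\cap V_{i+1}=W_i$ for $i\le n-1$. So
$\sigma_2,\dots,\sigma_{n-1}$ have the required property.

Next we show that transitivity passes from $B_i$ to $B_{i+1}$, provided that $i\le n-2$
and $w_{i-1}=m$. For $i=1$, transitivity itself supplies an exchange $\sigma_1$. The
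product $\sigma_i\sigma_{i+1}$ maps $V_i$ onto $V_{i+1}$. Hence every $m$-dimensional
$Y\subset V_{i+1}$ lies in the $K_{i,i+1}$-orbit of $W_{i-1}$. Since
$K_{i,i+1}=B_{i+1}B_iB_{i+1}$, we can write $Y=cbW_{i-1}$ with $b\in B_i$ and
$c\in B_{i+1}$. Then $bW_{i-1}\subseteq V_i\cap V_{i+1}=W_i$, so $Y=cW_i$.

If $m=1$, we start from $B_1$ and are done. For $m\ge2$ it remains to show that the orbit
$\mathcal O=B_2W_2$ is the whole Grassmannian of $m$-dimensional subspaces of $V_2$. Put
\[
\Gamma=\{M\in\mathrm{GL}(W_1):\diag(M,I)\,\mathcal O\subseteq\mathcal O\}.
\]
This is a group, because an injective immersion of a closed connected manifold into
itself is onto.

Let $P$ be the projection onto $V_2$. Any $g\in K_{2,3}$ can be written as $b'cb''$ with
$b',b''\in B_2$ and $c\in B_3$, and then $PgW_3\subseteq b'W_2$. Therefore
\begin{equation}\label{eq:proj}
PgW_3\in\mathcal O\quad\text{whenever }g\in K_{2,3}\text{ and }\dim PgW_3=m.
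\end{equation}
Let $b\in B_2$ have an invertible diagonal block $b_{11}$ on $W_1$, and let $z$ be its
phase on $W_3$. On $V_2$ we have $P\sigma_3b\sigma_3^{-1}=\diag(b_{11},zI)$. Every member
of $\mathcal O$ lies in the $K_{2,3}$-orbit of $W_3$, so \eqref{eq:proj} gives
$z^{-1}b_{11}\in\Gamma$.

Every contraction of $W_1$ is the diagonal block of an element of
$S(U^\perp)\subseteq L$: dilate it to an isometry of $V_2$ and correct the determinant on
$W_3$. Moreover $L=K_{3,n}B_2K_{3,n}$, and $K_{3,n}$ acts by phases on $W_1$. Thus every
contraction equals some $b_{11}$ up to a phase. If $Z$ is the group of phases, it follows
that $Z\Gamma=\mathrm{GL}(W_1)$.

The connected analytic manifold $\mathcal O$ contains $W_1$ and $W_2$. Its generic member
is therefore transversal to both, and is the graph of an isomorphism $W_2\to W_1$. These
graphs form a single open orbit of $\mathrm{GL}(W_1)$ in the Grassmannian. Hence the real
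codimension of $\mathcal O$ is at most $\dim Z$, which is zero unless $\F=\C$.

If $\F=\C$, then $\Gamma$ contains the commutator subgroup $\mathrm{SL}(W_1)$ of
$Z\Gamma$. The tangent space to $\mathcal O$ at $W_2$ is thus an $\SU(W_1)$-invariant
real subspace of $\operatorname{Hom}(W_2,W_1)$ of codimension at most one. A normal line
would be fixed pointwise by $\SU(W_1)$, which is impossible for $m\ge2$. In all cases
$\mathcal O$ is open and closed, so it is the whole Grassmannian.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Lemmas~\ref{lem:ends} and~\ref{lem:constant} give the dimensions, (G1), and (G3). Let
$2\le i\le n-1$. By Lemma~\ref{lem:interior} and Theorem~\ref{thm:oni}, the restriction
of $B_i$ to $V_i$ contains $S(V_i)$. If $(\F,m)=(\R,1)$, then $B_i$ is trivial on the
other sites by connectedness. Otherwise $\fr s(V_i)$ is semisimple and lifts to an ideal
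of $\fr b_i$. Each of its simple summands has larger dimension than the isometry group of
$\F^m$, so it acts trivially on every other site. This proves (G2).
\end{proof}

\subsection{General chains}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
The adjoint action on $\fr f$ maps the blocks to a chain that generates the adjoint group
of $\fr f$. Choose a shortest interval $[a,b]$ whose blocks generate this group. They
form a reduced chain. The blocks outside $[a-1,b+1]$ have central, hence trivial, images.
If $b-a\le2$, we obtain (i).

Otherwise Theorem~\ref{thm:main} applies, and $\fr b_a,\dots,\fr b_b$ project to block
tridiagonal matrices by (G1). The image of $B_{a-1}$, if present, commutes with the image
of $K_{a+1,b}$, which contains $S(W_0^\perp)$. It therefore preserves $W_0$ and acts by
phases on $W_0^\perp$, so it is block diagonal. The same holds for $B_{b+1}$.
\end{proof}

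\section{Examples with three blocks}
\label{sec:ex}

We give two constructions of reduced chains of length three that have a simple Lie
algebra but are not Givens chains. The first comes from the octonions
$\mathbb O=\HH\oplus\HH\ell$.

\begin{example}\label{ex:octonion}
The group $\mathsf G_2=\operatorname{Aut}\mathbb O$ acts on
$\R^7=\operatorname{Im}\HH\oplus V$, where $V=\HH\ell$. Let $B_2\cong\SU(3)$ be the
stabilizer of $\ell$, which is transitive on the unit sphere of $\ell^\perp$. Let
$B_3\cong\SU(2)$ be the pointwise stabilizer of $\HH$. It acts by
$x\ell\mapsto(qx)\ell$ with $|q|=1$ and is transitive on the unit sphere of $V$.

Let $g\in\mathsf G_2$. Two four-dimensional subspaces of $\R^7$ intersect, so there is a
unit vector $f\in V\cap g^{-1}V$. Choose $c,c'\in B_3$ with $c'\ell=f$ and $c\ell=gf$.
Then $c^{-1}gc'\in B_2$. We can also move $g\ell$ into $V$ by $B_2$ and then to $\ell$ by
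$B_3$. Hence
\[
\mathsf G_2=B_3B_2B_3=B_2B_3B_2 .
\]

Let $\sigma$ be the reflection in $\ell^\perp$ and put $B_1=\sigma B_3\sigma$. Since
$\sigma$ commutes with $B_2$, the pair $B_1,B_2$ also satisfies \eqref{eq:turnover}. The
group $B_1$ fixes $\operatorname{Im}\HH$ and acts by $x\ell\mapsto(x\bar q)\ell$. It
therefore commutes with $B_3$ and is not contained in $\mathsf G_2$. As $\fr g_2$ is
maximal in $\so_7$, the groups $B_1,B_2,B_3$ form a reduced chain with $K=\SO(7)$. It is
not a Givens chain, because $\fr k_{2,3}=\fr g_2$ has no ideal of the form
$\fr s(W_0^\perp)$.
\end{example}

The second construction shows that large dimension cannot replace the fourth block.

\begin{example}\label{ex:unitary}
Let $\F=\R$, $m\ge2$, and $(w_0,w_1,w_2,w_3)=(1,m,m,1)$. Choose an orthogonal complex
structure $J$ on $W$ with $JW_0=W_3$ and $JW_1=W_2$. Put $B_1=\SO(V_1)$ and
$B_3=\SO(V_3)$, and let $B_2\cong\mathrm U(m)$ be the centralizer of $J$ in $\SO(V_2)$.
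We claim that $G=\SO(W_3^\perp)$ equals both $B_1B_2B_1$ and $B_2B_1B_2$.

The argument of Section~\ref{sec:givens} gives $G=B_1\SO(V_2)B_1$. The cosine-sine
decomposition gives $\SO(V_2)=\Delta\Theta\Delta$, where
$\Delta=\SO(W_1)\times\SO(W_2)$ and $\Theta$ is a maximal torus of $B_2$. Since
$\Delta=\SO(W_1)(\Delta\cap B_2)$, we get $G=B_1B_2B_1$.

For the other product, let $g\in G$ and put $J'=gJg^{-1}$ and $T=JJ'$. Then
$JT=T^{-1}J$, so every $JT^k$ is skew-symmetric. Hence each $T$-cyclic subspace $X$ is
orthogonal to $JX$, and $X\oplus JX$ is invariant under $J$ and $T$. Starting from $W_0$
and repeating on orthogonal complements, we obtain a $T$-invariant subspace
$\Lambda\supseteq W_0$ with $J\Lambda=J'\Lambda=\Lambda^\perp$.

The group $\mathrm U(m)$ is transitive on Lagrangian subspaces, so $\Lambda=uV_1$ for
some $u\in B_2$. The complex structure $u^{-1}J'u$ maps $V_1$ to $V_1^\perp$ and thus
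equals $aJa^{-1}$ for some $a\in\mathrm O(V_1)$. It induces the same orientation as $J$,
so $a\in B_1$. Now $a^{-1}u^{-1}g$ commutes with $J$ and fixes $W_3$ pointwise. It
therefore lies in $B_2$, which proves the claim.

Conjugation by $J$ gives the turnover for $B_2,B_3$. We obtain a reduced chain with
$K=\SO(2m+2)$ and $L\cong R\cong\SO(2m+1)$. A Givens chain with these groups would have
type $(\R,m)$ and $\so_{2m}\subseteq\fr b_2$. This is impossible, since
$\dim B_2=m^2<m(2m-1)$.
\end{example}

\section{Conclusions}
\label{sec:concl}

We determined the solutions of the fusion, commutation, and two-sided turnover rules for
connected gate groups, on every simple factor that needs four or more consecutive blocks.
They are the Givens chains over $\R$, $\C$, and $\HH$. Larger sites or more gate
parameters can change the field, the block size, the number of factors, and the
representation in which they act. Within these rules they do not produce a new kind of
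turnover on a long factor.

The theorem also indicates where other compression schemes could lie. It does not cover
disconnected gate groups, such as those generated by swaps, or turnovers that hold in one
direction only, or longer relations such as the four-gate rule of \cite{Kokcu2}. The full
list of chains with three blocks remains open.

\begin{thebibliography}{99}

\bibitem{Aguilar} G.~Aguilar, S.~Cichy, J.~Eisert, and L.~Bittel, \emph{Full
classification of Pauli Lie algebras}, arXiv:2408.00081.

\bibitem{ABP} S.~H.~Alavi, J.~Bamberg, and C.~E.~Praeger, \emph{Triple factorisations of
the general linear group and their associated geometries}, arXiv:1405.5276.

\bibitem{AP} S.~H.~Alavi and C.~E.~Praeger, \emph{On triple factorisations of finite
groups}, arXiv:0909.4393.

\bibitem{AVE} E.~M.~Andreev, E.~B.~Vinberg, and A.~G.~Elashvili, \emph{Orbits of greatest
dimension in semi-simple linear Lie groups}, Funct. Anal. Appl., 1 (1967), pp.~257--261.

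\bibitem{Aurentz} J.~L.~Aurentz, T.~Mach, L.~Robol, R.~Vandebril, and D.~S.~Watkins,
\emph{Core-Chasing Algorithms for the Eigenvalue Problem}, SIAM, 2018.

\bibitem{Bredon} G.~E.~Bredon, \emph{Introduction to Compact Transformation Groups},
Academic Press, 1972.

\bibitem{BGS} T.~C.~Burness, R.~M.~Guralnick, and J.~Saxl, \emph{On base sizes for
algebraic groups}, arXiv:1310.1569.

\bibitem{Camps} D.~Camps, E.~K\"okc\"u, L.~Bassman, W.~A.~de~Jong, A.~F.~Kemper, and
R.~Van~Beeumen, \emph{An algebraic quantum circuit compression algorithm for Hamiltonian
simulation}, SIAM J. Matrix Anal. Appl., 43 (2022), pp.~1084--1108.

\bibitem{Dynkin} E.~B.~Dynkin, \emph{Semisimple subalgebras of semisimple Lie algebras},
Mat. Sbornik, 30(72) (1952), pp.~349--462.

\bibitem{Gulania} S.~Gulania, B.~Peng, Y.~Alexeev, and N.~Govind, \emph{Quantum time
dynamics of 1D-Heisenberg models employing the Yang--Baxter equation for circuit
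compression}, arXiv:2112.01690.

\bibitem{Hsiang} W.-C.~Hsiang and W.-Y.~Hsiang, \emph{Differentiable actions of compact
connected classical groups II}, Ann. of Math., 92 (1970), pp.~189--223.

\bibitem{Kohl} R.~K\"ohl, \emph{Defining amalgams of compact Lie groups},
arXiv:0708.1560.

\bibitem{Kokcu} E.~K\"okc\"u, D.~Camps, L.~Bassman, J.~K.~Freericks, W.~A.~de~Jong,
R.~Van~Beeumen, and A.~F.~Kemper, \emph{Algebraic compression of quantum circuits for
Hamiltonian evolution}, arXiv:2108.03282.

\bibitem{Kokcu2} E.~K\"okc\"u, D.~Camps, L.~Bassman Oftelie, W.~A.~de~Jong,
R.~Van~Beeumen, and A.~F.~Kemper, \emph{Algebraic compression of free fermionic quantum
circuits: particle creation, arbitrary lattices and controlled evolution},
arXiv:2303.09538.

\bibitem{KL} L.~Kramer and A.~Lytchak, \emph{Homogeneous compact geometries},
arXiv:1205.2342.

\bibitem{Ogunkoya} O.~Ogunkoya, J.~Kim, B.~Peng, A.~B.~\"Ozg\"uler, and Y.~Alexeev,
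\emph{Qutrit circuits and algebraic relations: a pathway to efficient spin-1 Hamiltonian
simulation}, arXiv:2309.00740.

\bibitem{Oni62} A.~L.~Onishchik, \emph{Inclusion relations among transitive compact
transformation groups}, Trudy Moskov. Mat. Obshch., 11 (1962), pp.~199--242.

\bibitem{Oni94} A.~L.~Onishchik, \emph{Topology of Transitive Transformation Groups},
Johann Ambrosius Barth, 1994.

\bibitem{Wiersema} R.~Wiersema, E.~K\"okc\"u, A.~F.~Kemper, and B.~N.~Bakalov,
\emph{Classification of dynamical Lie algebras for translation-invariant 2-local spin
systems in one dimension}, arXiv:2309.05690.

\end{thebibliography}
\end{document}
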